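# Global Approximation Guarantees for One Pass Late Fusion Multi-view Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass late fusion clusters $n$ samples into $k$ groups by jointly optimizing the discrete labels, a rotation of each of $m$ views, and the view weights. Its alternating solver converges, but has no guarantee on the value it reaches. We determine, up to constant factors, what polynomial-time algorithms can guarantee. Let OPT be the optimal value, and let $Z\ge\mathrm{OPT}$ be the total norm of the concatenated samples. We give a randomized algorithm that reaches $\frac15(1-\frac1k)\mathrm{OPT}-\varepsilon Z$ on every input, in time $O(nmk^2)+(mk/\varepsilon)^{O(1/\varepsilon^4)}$. The factor stays bounded below as $k$ and $m$ grow, and the exponent depends on neither. Both kinds of loss are necessary. An arbitrarily small additive error alone is NP-hard to achieve, even for one view. With no additive error, the best ratio is $\Theta(\sqrt{\ln k/k})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and it is $(1+o(1))\sqrt{2\ln k/k}$ given the hardness of Unique Games. In contrast, discretizing the optimal two pass consensus can give a vanishing fraction of OPT on inputs with $\mathrm{OPT}\ge Z/\sqrt3$.

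## 1. Introduction

Multi-view clustering (MVC) groups samples that are described by several sets of features. Late fusion methods do this cheaply: they compress each view into an $n\times k$ base partition matrix and then work only with these matrices. Such methods fall into two categories. *Two pass* methods learn a real-valued consensus matrix and discretize it afterwards (Wang et al., 2019). The *one pass* method of Liu et al. (2021), OP-LFMVC, optimizes the labels together with the fusion. With a single view, its objective is the spectral rotation criterion of Yu & Shi (2003).

The argument for the second category is that the labels and the fusion can correct each other. The support for this argument is experimental. Liu et al. show that their iteration is monotone and state a generalization bound, but neither result says that a good objective value is found. Two basic questions remain. Can the joint problem be solved with a global guarantee when $k$ and $m$ are large? Does solving it achieve something that two passes cannot?

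We answer both. Call $\rho=\mathrm{OPT}/Z\in[0,1]$ the *alignment* of the input.

- For every fixed $\rho_0>0$, inputs with $\rho\ge\rho_0$ admit an absolute constant-factor approximation, in time linear in $n$ and polynomial in $k$ and $m$. The degree of the polynomial depends on $\rho_0$ (Theorem 1).
- If each sample has the same norm in all views, alignment $\Omega(\rho^2)-\varepsilon$ is reachable in time that is also polynomial in $1/\varepsilon$ (Theorem 2).
- There is no approximation scheme unless P = NP, even for one view (Theorem 3). With no lower bound on $\rho$, the approximation threshold is of order $\sqrt{\ln k/k}$ (Theorem 4).
- The two pass method can lose a factor of order $\sqrt{k/\ln k}$ on inputs with $\rho\ge1/\sqrt3$ (Proposition 1).

The algorithm has to overcome two obstacles. First, the centroids are orthogonal in every view, so opening one cluster disturbs all the others. The disturbance contains a cross term of uncontrolled sign, which we cancel exactly by a family of auxiliary moves. Second, optimizing the weights makes the objective a convex function of the scores of the views, so a local method can settle on the wrong views. We show that a locally optimal but poor partition yields a short list of weight updates, one of which approaches the optimal weights.

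## 2. Related Work

We recall the two late fusion formulations and then the closest approximation results. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

### 2.1. Late Fusion Multi-view Clustering

Let $H_1,\dots,H_m\in\mathbb R^{n\times k}$ be the base partitions. They usually have orthonormal columns. The two pass method solves

$$\max_{H,W_p,\beta}\ \mathrm{Tr}\Big(H^\top\sum_p\beta_pH_pW_p\Big)\quad\text{s.t. } H^\top H=W_p^\top W_p=I_k,\ \ |\beta|=1,\ \ \beta\ge0, \tag{1}$$

and then clusters the rows of $H$. OP-LFMVC instead solves

$$\max_{Y,C,W_p,\beta}\ \mathrm{Tr}\Big(C^\top Y^\top\sum_p\beta_pH_pW_p\Big), \tag{2}$$

with the same constraints on $W_p$ and $\beta$. Here $C$ is a $k\times k$ orthogonal matrix, and $Y\in\{0,1\}^{n\times k}$ has a single 1 in each row. Clusters may be empty.

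### 2.2. Approximation Algorithms for Related Objectives

Sinop (2016) rounds a subspace to a partition with error $O(\sqrt{\mathrm{opt}})$ in squared spectral norm. Charikar & Hu (2021) approximate the squared residual of orthogonal nonnegative factorization within a constant. These bounds concern a residual, and are informative when it is small. The approximation scheme of Asteris et al. (2015) for the latter problem takes time exponential in $k$. Díaz et al. (2026) study the fitting of an orthogonal frame to a distribution. None of these treats several rotations with learned weights, and we know of no earlier approximation guarantee for (2).

The closest precedent for Theorem 4 is the sharp threshold for kernel clustering of Khot & Naor (2013). Their objective is quadratic in $Y$, whereas (2) involves nuclear norms. Our reduction follows their test on degree-one coefficients, and our rounding combines Gaussian devices of Frieze & Jerrum (1997) and Bandeira et al. (2016).

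Theorems 1 and 2 use several standard tools: local search analyzed against an optimal solution (Arya et al., 2004), Maurey's sampling argument as used in clustering by Inaba et al. (1994), the perceptron argument (Novikoff, 1962), and the fourth moment method (Berger, 1997; for matrices, Haagerup & Musat, 2007).

## 3. One Pass Late Fusion with a Global Guarantee

We first reduce (2) to a problem in the labels, then describe the steps of the algorithm, and finally discuss its convergence and cost.

### 3.1. The Formulation

Throughout, $k\ge2$, and the $H_p$ are arbitrary real matrices unless stated otherwise. Maximizing (2) over everything except $Y$ gives

$$F(Y)=\Big(\sum_p\|H_p^\top Y\|_*^2\Big)^{1/2},\qquad \mathrm{OPT}=\max_YF(Y). \tag{3}$$

Let $h_{pi}$ be row $i$ of $H_p$, and let $z_i=(h_{1i},\dots,h_{mi})$. We discard samples with $z_i=0$. For $S\subseteq[n]$ put

$$v_p(S)=\sum_{i\in S}h_{pi},\qquad v(S)=\sum_{i\in S}z_i,\qquad w(S)=\sum_{i\in S}|z_i|,\qquad Z=w([n]).$$

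If matrices $V_1,\dots,V_m$, stacked vertically, have columns $v_1,\dots,v_L$, the triangle inequality gives

$$\Big(\sum_p\|V_p\|_*^2\Big)^{1/2}\le\sum_j|v_j|. \tag{4}$$

Hence $\mathrm{OPT}\le Z$. For orthonormal columns, $Z\le\sqrt{nmk}$.

We can also eliminate $Y$. Let $\mathcal A$ be the set of tuples of $k\times k$ matrices with $\sum_p\|A_p\|^2\le1$. Duality of the nuclear and operator norms gives

$$\mathrm{OPT}=\max_{A\in\mathcal A}\sum_i s_A(z_i),\qquad s_A(z_i)=\max_{j\le k}\sum_p\langle h_{pi},A_pe_j\rangle. \tag{5}$$

### 3.2. Local Optimization

The search allows any number of clusters, and returns to $k$ labels at the end. Fix an accuracy $\varepsilon\in(0,1/2]$ and a weight vector in $\mathcal B=\{\beta\ge0:|\beta|\le1\}$. For a partition $\mathcal P=\{T_1,\dots,T_L\}$ define

$$V_p=[v_p(T_1),\dots,v_p(T_L)],\qquad G=G_\beta(\mathcal P)=\sum_p\beta_p\|V_p\|_*.$$

By (4), $0\le G\le Z$. An SVD gives $V_p=D_pC_p$ with

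$$D_p=(V_pV_p^\top)^{1/2},\qquad \|C_p\|\le1,\qquad V_pC_p^\top=D_p.$$

The columns $c_{pj}$ of $C_p$ are the current centroids. The *price* of $i\in T_j$ is $\pi_i=\sum_p\beta_p\langle h_{pi},c_{pj}\rangle$. Writing $\pi(S)=\sum_{i\in S}\pi_i$, we have $\pi([n])=G$.

**Optimization of the partition.** To *extract* a set means to remove it from its present clusters and make it a new cluster. A *trial direction* is a tuple $u=(u_1,\dots,u_m)$ of vectors in $\mathbb R^k$ with all $|u_p|\le1$. Define

$$\Delta(S,u)=\sum_p\beta_p\Big(\tfrac45\langle v_p(S),u_p\rangle-\tfrac35u_p^\top D_pu_p\Big)-2\pi(S). \tag{6}$$

The quadratic term pays for making room for a new centroid among the old ones.

**Lemma 1.** *Consider the $L+1$ moves that extract from $\mathcal P$ one of the sets $S,\ S\cap T_1,\dots,S\cap T_L$. Their changes in $G$ sum to at least $\Delta(S,u)$.*

For a given $u$, the set maximizing $\Delta$ is $\{i:\frac45\sum_p\beta_p\langle h_{pi},u_p\rangle>2\pi_i\}$. The *local search* starts from a single cluster. While some trial direction in its list has $\max_S\Delta(S,u)>\varepsilon Z/k$, it performs the best of the corresponding $L+1$ moves. At termination,

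$$\Delta(S,u)\le\varepsilon Z/k\qquad\text{for every $S$ and every listed $u$.} \tag{7}$$

**Choice of trial directions.** Let $\Lambda=(\varepsilon Z/k)\{0,1,\dots,\lceil k/\varepsilon\rceil\}$. The list is recomputed after each move by one of two rules.

*Rule A.* Let $t=\lceil\varepsilon^{-2}\rceil$. For each $I\in[n]^t$ and $\lambda\in\Lambda$, form $\hat v=(\lambda/t)\sum_{i\in I}z_i/|z_i|$, with blocks $\hat v_p\in\mathbb R^k$. List the direction whose $p$-th block attains

$$\varphi_p(\hat v_p)=\max_{|u_p|\le1}\Big(\tfrac45\langle\hat v_p,u_p\rangle-\tfrac35u_p^\top D_pu_p\Big). \tag{8}$$

*Rule B.* For each sample $i$ and each positive $\lambda\in\Lambda$, list

$$u_p=M_p(\lambda)\frac{h_{pi}}{|h_{pi}|},\qquad M_p(\lambda)=\Big(I+\frac{Z\,D_p}{\lambda\,\mathrm{Tr}D_p}\Big)^{-1}, \tag{9}$$

with $M_p(\lambda)=I$ if $D_p=0$.

**Optimization of $\beta$.** With Rule B we fix $\beta_p=1/\sqrt m$. With Rule A we explore a tree of weight vectors, with root $0$ and depth $\lceil2/\varepsilon^2\rceil$. Each node runs the local search. It then has one child for each pair $(I,\lambda)$, namely

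$$\beta'=\mathrm{Proj}_{\mathcal B}\big(\beta+\tfrac\varepsilon2g\big),\qquad g_p=\frac{\varphi_p(\hat v_p)}{\lambda}+\frac{3\,\mathrm{Tr}D_p}{5Z}. \tag{10}$$

The first term of $g_p$ is read as $0$ when $\lambda=0$.

**Reduction to $k$ labels.** Give each cluster an independent uniform label in $[k]$. Since each view has dimension $k$, this loses only a constant factor, however many clusters there are.

**Lemma 2.** *The resulting labeling satisfies $\mathbb E\|H_p^\top Y\|_*\ge\frac1{\sqrt2}(1-\frac1k)\|V_p\|_*$ for every $p$.*

> **Algorithm 1.** Input: $H_1,\dots,H_m$, $\varepsilon$, and Rule A or B.
> 1. Draw $N=\lceil2\varepsilon^{-2}(mk^2\ln(3/\varepsilon)+4)\rceil$ samples independently, with probabilities $|z_i|/Z$. Rescale each to norm $Z/N$.
> 2. On this sample, run the local search for every weight vector specified above. Keep the partition with the largest $G$.
> 3. Relabel it at random $\lceil3/\varepsilon\rceil$ times, and keep the labeling with the largest $F$.
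> 4. Compute $A\in\mathcal A$ attaining this value of $F$. Give each of the $n$ samples its best label in (5).

### 3.3. Discussion

**Convergence.** By Lemma 1, each move raises $G$ by more than $\varepsilon Z/(k(N+1))$. A local search therefore stops within $k(N+1)/\varepsilon$ moves.

**Computational complexity.** Reading the data and assigning the final labels costs $O(nmk^2)$. With Rule A, a list has $|\Lambda|N^t$ entries, so the whole tree costs $(mk/\varepsilon)^{O(1/\varepsilon^4)}$. With Rule B, the search is polynomial in $m$, $k$ and $1/\varepsilon$.

We count real arithmetic operations, and treat an SVD and the concave problem (8) as exact polynomial-time primitives. In the reductions, real entries are written to polynomially many bits. This is harmless because OPT is Lipschitz in the input.

**Extension.** The four-step iteration of Liu et al. never decreases the objective. Started from the output of Algorithm 1, it inherits the guarantees below.

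## 4. The Theoretical Results

We state the guarantees first and the limits afterwards. All proofs are in the appendix. Our main result holds for every input.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. Algorithm 1 with Rule A and accuracy $\varepsilon/10$ runs in time $O(nmk^2)+(mk/\varepsilon)^{O(1/\varepsilon^4)}$. With probability at least $0.9$, its output satisfies*

$$F(Y)\ge\frac15\Big(1-\frac1k\Big)\mathrm{OPT}-\varepsilon Z.$$

In particular, if $\rho\ge\rho_0$, taking $\varepsilon=\rho_0/20$ gives $F(Y)\ge\mathrm{OPT}/20$. Rule B trades the strength of this guarantee for a fixed exponent.

**Theorem 2.** *Let $0<\varepsilon\le1/2$, and suppose that $|h_{1i}|=\dots=|h_{mi}|$ for each $i$. Algorithm 1 with Rule B and accuracy $\varepsilon/10$ runs in time $O(nmk^2)+\mathrm{poly}(m,k,1/\varepsilon)$. With probability at least $0.9$,*

$$F(Y)\ge\Big(\frac18\Big(1-\frac1k\Big)\rho^2-\varepsilon\Big)Z.$$

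The hypothesis always holds for one view. It also holds under the unit-norm convention in the analysis of Liu et al.

The factor in Theorem 1 cannot be brought arbitrarily close to $1$.

**Theorem 3.** *There is $\varepsilon_0>0$ such that approximating OPT within additive error $\varepsilon_0\sqrt{nk}$ is NP-hard, even when $m=1$ and $H_1^\top H_1=I_k$. Here $k$ is part of the input.*

Nor can the additive term be dropped. A *unique game* is a bipartite multigraph with a permutation $\psi_e$ of $[R]$ on each edge $e=(u,v)$. Its value is the largest fraction of edges with $\ell(v)=\psi_e(\ell(u))$, over all labelings $\ell$ of the vertices. We use the following statement.

> $\mathrm{UG}(c)$: for every $\delta>0$ there is $R$ such that it is NP-hard to distinguish value at least $c-\delta$ from value at most $\delta$.

$\mathrm{UG}(1/2)$ follows from the 2-to-2 Games Theorem (Khot et al., 2023). $\mathrm{UG}(1)$ is the conjecture of Khot (2002), of which a proof was recently released (OpenAI, 2026).

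**Theorem 4.** *(i) There are numbers $\alpha_k>0$ with $\alpha_k=(1-o(1))\sqrt{2\ln k/k}$ as $k\to\infty$, and a randomized polynomial-time algorithm that achieves $F(Y)\ge\alpha_k\mathrm{OPT}$ with probability at least $0.9$.*

*(ii) Assume $\mathrm{UG}(c)$ and fix $k$. It is NP-hard to approximate OPT within any constant ratio greater than*

$$\frac{\sqrt{2k\ln(k+1)}}{c\,(k-1)},$$

*even when all $H_p$ have orthonormal columns. Here $m$ is part of the input.*

The two bounds agree within a factor $2+o(1)$ unconditionally, and within $1+o(1)$ given $\mathrm{UG}(1)$. The hard instances have many views. For one view, Theorem 2 passes this barrier.

**Corollary 1.** *Spectral rotation, the case $m=1$, has a randomized polynomial-time approximation with ratio $\Omega((\ln k/k)^{1/4})$.*

## 5. Comparison with Two Pass Late Fusion

In place of an experimental ablation, we give an instance that separates the two approaches. It has orthonormal base partitions and rows of equal norm, so Theorems 1 and 2 both give a constant fraction of OPT on it.

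**Proposition 1.** *For every $k$ there is such an instance with $m=3$ and $\rho\ge1/\sqrt3$ that has the following property. If $H$ is optimal for (1) and $Y$ gives equal labels to equal rows of $H$, then $F(Y)\le\sqrt{(1+4\ln k)/k}\cdot\mathrm{OPT}$.*

*Proof.* The samples are the $n=k2^k$ pairs $(\omega,a)\in\{\pm1\}^k\times[k]$. The rows of $H_1=H_2$ are $\omega/\sqrt n$, and those of $H_3$ are $\sqrt{k/n}\,e_a$. Then $Z=\sqrt{3nk}$, and labeling by $a$ shows that $\mathrm{OPT}\ge\sqrt{nk}$.

Since $H_1^\top H_3=0$, the squared value of (1) at $H$ satisfies

$$\sum_p\|H_p^\top H\|_*^2\le k\big(2\|H_1^\top H\|_F^2+\|H_3^\top H\|_F^2\big)\le2k^2.$$

The bound is attained exactly when $H$ and $H_1$ have the same column space. So $Y$ depends only on $\omega$. Then $H_3^\top Y$ has rank one and norm at most $\sqrt n$. For orthogonal $W$, each $\langle\omega,We_j\rangle$ is 1-subgaussian, so

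$$\|H_1^\top Y\|_*\le\sqrt n\,\max_W\mathbb E_\omega\max_j\langle\omega,We_j\rangle\le\sqrt{2n\ln k}.$$

Hence $F(Y)^2\le n(1+4\ln k)$. ∎

The loss occurs in the first pass, so a better $k$-means solver does not repair it.

## 6. Conclusion

The one pass objective can be approximated within a constant factor plus a small additive error, for any number of clusters and views, in time linear in the number of samples. Neither loss can be removed in general, and the two pass method has no such guarantee. We have not determined the best constant in Theorem 1, and its exponent is too large for practical use. The exact threshold for a single view also remains open.

## Appendix A. Proofs of the Lemmas

### A.1. Proof of Lemma 1

Fix a view and omit its index. Put

$$b_j=\langle v(S\cap T_j),u\rangle,\qquad q_j=\langle u,c_j\rangle,\qquad d=u^\top Du\ge0.$$

Then $\sum_jq_j^2=|C^\top u|^2\le1$.

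Suppose that $0\le\gamma\le1$ and $s^2\le2\gamma-\gamma^2$. The matrix $C'=[(I-\gamma uu^\top)C,\ su]$ is a contraction, because

$$C'C'^\top\preceq(I-\gamma uu^\top)^2+s^2uu^\top\preceq I.$$

After $S$ is extracted, the matrix of cluster sums has columns $v(T_j\setminus S)$ and $v(S)$. Its nuclear norm is at least its inner product with $C'$. Using $VC^\top=D$, the change in nuclear norm is therefore at least

$$s\langle v(S),u\rangle-\gamma d+\gamma\sum_jb_jq_j-\sum_j\langle v(S\cap T_j),c_j\rangle. \tag{11}$$

For the move that extracts $S$, take $s=4/5$ and $\gamma=2/5$. For the move that extracts $S\cap T_j$, take

$$\gamma_j=q_j^2/5,\qquad s_j=-(2/5+\gamma_j)q_j.$$

This choice is admissible: $s_j^2\le2\gamma_j-\gamma_j^2$ follows from $(2+q_j^2)^2\le10-q_j^2$, which holds since $q_j^2\le1$. Applied to $S\cap T_j$, the bound (11) becomes

$$-\tfrac25b_jq_j-\gamma_jd-\langle v(S\cap T_j),c_j\rangle.$$

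When the $L+1$ bounds are added, the terms $b_jq_j$ cancel. Since $\sum_j\gamma_j\le1/5$, the sum is at least

$$\tfrac45\langle v(S),u\rangle-\tfrac35d-2\sum_j\langle v(S\cap T_j),c_j\rangle.$$

Multiply by $\beta_p$ and sum over the views to obtain (6). ∎

### A.2. Proof of Lemma 2

Omit the view index. After adding zero columns if necessary, write $V=DC$ with $CC^\top=I_k$. Thus $\sum_jc_jc_j^\top=I$ and $\sum_j|c_j|^2=k$.

Let $\sigma^2=1-1/k$. If cluster $j$ receives label $a$, put $\zeta_j=(e_a-\mathbf 1/k)/\sigma$. The $\zeta_j$ are independent centered unit vectors, and $\mathbb E\langle\zeta_j,\zeta_l\rangle^2=1/(k-1)$ for $j\ne l$. Set $M=\sum_jc_j\zeta_j^\top$ and $X=MM^\top$. With the projector $\Pi=I-\mathbf 1\mathbf 1^\top/k$, we have $H^\top Y\Pi=\sigma DM$. The polar decomposition of $M$ gives

$$\|H^\top Y\|_*\ge\sigma\|DM\|_*\ge\sigma\,\mathrm{Tr}(DX^{1/2}).$$

Now $X=I+\sum_{j\ne l}\langle\zeta_j,\zeta_l\rangle c_jc_l^\top$. The coefficients are centered, and those of different unordered pairs are uncorrelated. Hence $\mathbb EX=I$ and

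$$\mathbb E(X-I)^2=\frac1{k-1}\sum_{j\ne l}\big(|c_l|^2c_jc_j^\top+\langle c_j,c_l\rangle c_jc_l^\top\big)\preceq\frac{k+1}{k-1}I.$$

Here the first sum is at most $kI$, and the second equals $I-\sum_j|c_j|^2c_jc_j^\top$. So $\mathbb EX^2\preceq\kappa I$, where $\kappa=2k/(k-1)$.

For $x\ge0$ we have $\sqrt x\ge(3\kappa x-x^2)/(2\kappa^{3/2})$. With $y=\sqrt{x/\kappa}$, this is the inequality $y(y-1)^2(y+2)\ge0$. Applying it to $X$ gives $\mathbb EX^{1/2}\succeq\kappa^{-1/2}I$. Finally, $\sigma\kappa^{-1/2}=(1-1/k)/\sqrt2$ and $\mathrm{Tr}D=\|V\|_*$. ∎

## Appendix B. Proofs of Theorems 1 and 2

Here $\varepsilon$ is the accuracy passed to Algorithm 1. In B.1 and B.2, all quantities refer to the instance on which the search runs. We fix an optimal labeling $Y^*$ of that instance, with clusters $S_1,\dots,S_k$.

### B.1. Rule A

We show that some node of the tree has

$$G\ge\tfrac4{13}\mathrm{OPT}-3\varepsilon Z. \tag{12}$$

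We may assume that $\mathrm{OPT}>2\varepsilon Z$.

*Approximating the clusters.* Let $\lambda_a$ be the largest element of $\Lambda$ not exceeding $w(S_a)$. If $S_a$ is nonempty, draw $t$ of its members independently with probabilities $|z_i|/w(S_a)$. The average of the vectors $z_i/|z_i|$ has mean $v(S_a)/w(S_a)$ and total variance at most $1/t\le\varepsilon^2$. So Rule A produces a vector $\hat v^a$, with scale $\lambda_a$, such that

$$|\hat v^a-v(S_a)|\le\varepsilon w(S_a)+\varepsilon Z/k.$$

For empty $S_a$, take $\hat v^a=0$. Summing gives

$$\sum_a|\hat v^a-v(S_a)|\le2\varepsilon Z. \tag{13}$$

Let $f_p=\|[\hat v^1_p,\dots,\hat v^k_p]\|_*$. By (4) and (13), $|f|\ge\mathrm{OPT}-2\varepsilon Z>0$. Put $\beta^*=f/|f|\in\mathcal B$. This vector does not depend on the node.

*A certificate at each node.* Consider a node $\beta$ after its local search has stopped, and define

$$U_p=\tfrac35\mathrm{Tr}D_p+\sum_a\varphi_p(\hat v^a_p).$$

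In (8), substitute for $u_p$ the columns of an orthogonal polar factor of $[\hat v^1_p,\dots,\hat v^k_p]$. They form an orthonormal basis, so their quadratic terms sum to $\frac35\mathrm{Tr}D_p$. Thus $U_p\ge\frac45f_p$, and

$$\langle\beta^*,U\rangle\ge\tfrac45\mathrm{OPT}-2\varepsilon Z. \tag{14}$$

Next apply (7) to $S_a$ and the direction listed for $\hat v^a$. Since $|\beta|\le1$,

$$\sum_p\beta_p\varphi_p(\hat v^a_p)\le2\pi(S_a)+\varepsilon Z/k+|\hat v^a-v(S_a)|.$$

Sum over $a$, and use (13) and $\pi([n])=\sum_p\beta_p\mathrm{Tr}D_p=G$. This gives

$$\langle\beta,U\rangle\le\tfrac{13}5G+3\varepsilon Z. \tag{15}$$

*Progress in the weights.* If (12) fails at this node, (14) and (15) imply $\langle\beta^*-\beta,U/Z\rangle>\varepsilon$.

The vector $U/Z$ is a convex combination of the update vectors $g$ in (10). Indeed, give weight $\lambda_a/Z$ to the update for $\hat v^a$, and give the remaining weight to an update with $\lambda=0$. Hence some update satisfies $\langle\beta^*-\beta,g\rangle>\varepsilon$.

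Every update has $|g|\le7/5$. This follows from $0\le\varphi_p(\hat v_p)\le\frac45|\hat v_p|$, from $|\hat v|\le\lambda$, and from (4). Projection onto $\mathcal B$ does not increase the distance to $\beta^*$, so the corresponding child satisfies

$$|\beta'-\beta^*|^2<|\beta-\beta^*|^2-\varepsilon^2+\tfrac{49}{100}\varepsilon^2<|\beta-\beta^*|^2-\tfrac12\varepsilon^2.$$

The squared distance at the root is $1$. If (12) failed at every node, following such children for $\lceil2/\varepsilon^2\rceil$ steps would make it negative. This proves (12).

### B.2. Rule B

We show that the local search ends with

$$G\ge\tfrac8{43}\mathrm{OPT}^2/Z-\varepsilon Z. \tag{16}$$

Sums over $a$ now range over nonempty clusters. Write $w_a=w(S_a)$ and $v_{pa}=v_p(S_a)$. Let $\lambda_a$ be the smallest element of $\Lambda$ with $\lambda_a\ge w_a$, so that $\sum_a\lambda_a\le(1+\varepsilon)Z$. Put $M_{pa}=M_p(\lambda_a)$.

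Draw $i\in S_a$ with probability $|z_i|/w_a$, and let $u$ be the direction (9) for $(i,\lambda_a)$. Since $|h_{pi}|=|z_i|/\sqrt m$ and $\beta_p=1/\sqrt m$,

$$\mathbb E\sum_p\beta_p\langle v_{pa},u_p\rangle=\sum_p\frac{v_{pa}^\top M_{pa}v_{pa}}{w_a}.$$

The inequality $x/(1+x/\kappa)^2\le\kappa/4$, for $x\ge0$ and $\kappa>0$, gives $u_p^\top D_pu_p\le\lambda_a\mathrm{Tr}D_p/(4Z)$. Averaging (7) over $i$ and summing over $a$ therefore yields

$$\frac45\sum_p\sum_a\frac{v_{pa}^\top M_{pa}v_{pa}}{w_a}\le\Big(2+\frac3{20}(1+\varepsilon)\Big)G+\varepsilon Z\le\frac{43}{20}G+2\varepsilon Z. \tag{17}$$

Fix $p$, and choose orthonormal vectors $o_a$ with $\sum_a\langle v_{pa},o_a\rangle=\|H_p^\top Y^*\|_*$. Since $w_a\le\lambda_a$, we have $\sum_aw_a\,o_a^\top M_{pa}^{-1}o_a\le2Z$. By Cauchy–Schwarz,

$$\sum_a\frac{v_{pa}^\top M_{pa}v_{pa}}{w_a}\ge\frac{\|H_p^\top Y^*\|_*^2}{2Z}.$$

So the left side of (17) is at least $\frac25\mathrm{OPT}^2/Z$, which proves (16).

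### B.3. Sampling and relabeling

The set $\mathcal A$ is the unit ball of a norm in dimension $mk^2$. It has an $\varepsilon$-net of size at most $(3/\varepsilon)^{mk^2}$. For $|z|=1$, the score $s_A(z)$ lies in $[-1,1]$ and is 1-Lipschitz in this norm.

Apply Hoeffding's inequality and a union bound over the net. With probability at least $1-2e^{-4}$, the sum in (5) on the sample is within $3\varepsilon Z$ of the sum on the input, for all $A\in\mathcal A$. The sample has the same $Z$, and it inherits the hypothesis of Theorem 2. Its optimum is at least $\mathrm{OPT}-3\varepsilon Z$, and Step 4 loses at most a further $3\varepsilon Z$.

By Lemma 2 and $|\beta|\le1$, each trial in Step 3 has $\mathbb EF\ge(1-1/k)G/\sqrt2$. Since $0\le F\le Z$, a trial reaches $\mathbb EF-\varepsilon Z$ with probability at least $\varepsilon$. All trials fail with probability at most $e^{-3}$.

Combine these bounds with (12) or (16). In either case the total additive loss is at most $10\varepsilon Z$, and the failure probability is at most $2e^{-4}+e^{-3}<0.1$. Finally, $4/(13\sqrt2)>1/5$ and $8/(43\sqrt2)>1/8$. The running times were bounded in Section 3.3. ∎

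## Appendix C. Proof of Theorem 3

### C.1. Making the columns orthonormal

Suppose that all $\|H_p\|\le1$. Stack $K$ copies of $H_p/\sqrt K$ above the $k$ rows of $(I-H_p^\top H_p)^{1/2}$. The resulting matrices have orthonormal columns. The added samples have total norm at most $k\sqrt m$, so by (5) the new optimum satisfies

$$|\mathrm{OPT}'-\sqrt K\,\mathrm{OPT}|\le k\sqrt m. \tag{18}$$

### C.2. The reduction

There is $\delta_0>0$ such that approximating the maximum cut of a cubic graph on $\nu$ vertices within additive error $\delta_0\nu$ is NP-hard (Alimonti & Kann, 2000).

Let $k=2\nu$, with coordinates $(x,\pm)$ for each vertex $x$. Fix a small constant $0<\eta\le10^{-6}$. The samples are the $k$ *anchors* $e_j$ and the $\nu$ vectors $\eta g_x$, where

$$g_x=e_{x+}+e_{x-}+\tfrac12\sum_{y\sim x}(e_{y+}-e_{y-}).$$

We have $|g_x|^2=7/2$. The matrix with rows $g_x$ has absolute row sums $5$ and absolute column sums $5/2$, so its norm is less than $4$. The optimum is

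$$\mathrm{OPT}=\max_{W\text{ orthogonal}}\Big(\sum_j\max_lW_{jl}+\eta\sum_x\max_l\langle g_x,We_l\rangle\Big).$$

*An optimal $W$ is close to a permutation.* Call row $j$ good if $\max_lW_{jl}\ge0.999$. These maxima lie in distinct columns, so we may permute columns to put them on the diagonal. Then $|We_j-e_j|<0.045$ for good $j$.

Let $J$ be the set of good indices and $b=k-|J|$. Let $W'$ be the direct sum of an orthogonal polar factor of $W_{JJ}$ and the identity on the other indices. Since $\mathrm{Tr}W'\ge\mathrm{Tr}W_{JJ}+b$, passing to $W'$ raises the anchor term by at least $0.001b$.

The matrix $I-W_{JJ}^\top W_{JJ}$ has rank at most $b$, so $W_{JJ}$ differs from its polar factor in rank at most $b$. Therefore $W-W'$ has rank at most $3b$, and $\|W-W'\|_*\le6b$.

Keep the labels $l(x)$ that the vectors $g_x$ choose under $W$. If $(x,+)$ is good, then $\langle g_x,We_{l(x)}\rangle>0.9$. Since $\sum_x\langle g_x,We_l\rangle^2\le16$, at most 19 such vertices share a label. The sum of $g_xe_{l(x)}^\top$ over these vertices thus has norm below 18, and together they lose at most $108\eta b$ under $W'$. The other vertices number at most $b$, and lose at most $4\eta b$. Since $112\eta<0.001$, optimality of $W$ forces $b=0$.

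*The value encodes a cut.* Each anchor now chooses its own label. Each $\langle g_x,We_l\rangle$ is within $0.09$ of the $l$-th coordinate of $g_x$, so $x$ chooses a label $(x,\sigma_x)$ with $\sigma_x\in\{\pm1\}$. Hence

$$\mathrm{OPT}=\max_\sigma\|I+\eta M_\sigma\|_*,\qquad M_\sigma=\sum_xg_xe_{(x,\sigma_x)}^\top.$$

We have $\|M_\sigma\|\le4$, $\mathrm{Tr}M_\sigma=\nu$, $\|M_\sigma\|_F^2=7\nu/2$, and

$$\mathrm{Tr}M_\sigma^2=\nu+\tfrac14\sum_x\sum_{y\sim x}\sigma_x\sigma_y=\tfrac74\nu-\mathrm{cut}(\sigma).$$

Expanding the matrix square root to second order gives, with an absolute constant in the error term,

$$\begin{aligned}\|I+\eta M_\sigma\|_*&=k+\eta\,\mathrm{Tr}M_\sigma+\tfrac{\eta^2}8\|M_\sigma-M_\sigma^\top\|_F^2+O(\eta^3\nu)\\&=\big(2+\eta+\tfrac7{16}\eta^2\big)\nu+\tfrac{\eta^2}4\mathrm{cut}(\sigma)+O(\eta^3\nu).\end{aligned}$$

For a sufficiently small constant $\eta$, approximating OPT within $\eta^2\delta_0\nu/8$ is therefore NP-hard.

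Finally, halve the input and apply C.1 with a large constant $K$. The new instance has $\sqrt{nk}\le4\sqrt K\nu$. By (18), estimating its optimum within $\varepsilon_0\sqrt{nk}$ estimates the original one within $(8\varepsilon_0+4/\sqrt K)\nu$. This proves the theorem for small $\varepsilon_0$. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

For $Q\succeq0$,

$$(\mathrm{Tr}\,Q^{1/2})^2=\inf\{\mathrm{Tr}(D^{-1}Q):D\succ0,\ \mathrm{Tr}D=1\}, \tag{19}$$

so the left side is concave in $Q$.

### D.1. The algorithm

Let $\Phi$ be the maximum of $(\sum_p\|H_p^\top U\|_*^2)^{1/2}$ over matrices $U$ with unit rows $u_i$ and any number of columns. Then $\Phi\ge\mathrm{OPT}$. By (19), computing $\Phi^2$ is a concave maximization over $UU^\top\succeq0$ with unit diagonal, which is solvable to any required accuracy in polynomial time.

Take an optimal $U$ with at least $k$ columns. Choose matrices $B_p$ with $k$ orthonormal rows, and a unit vector $\beta\ge0$, such that $\sum_p\beta_p\langle H_p^\top U,B_p\rangle=\Phi$.

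Let $r=\min\{k,\lceil k/\ln k\rceil\}\ge2$, and let $\Gamma$ be a standard Gaussian matrix with $r$ columns. Give sample $i$ the label $y_i=\arg\max_{j\le r}(\Gamma^\top u_i)_j$. We omit the unused columns of $Y$. If $\mu_r$ is the expected maximum of $r$ independent standard Gaussians, then $\mathbb E\,\Gamma e_{y_i}=\mu_ru_i$. Consequently,

$$\mu_r\Phi=\mathbb E\sum_p\beta_p\langle H_p^\top Y,B_p\Gamma\rangle\le\big(\mathbb EF(Y)^2\big)^{1/2}\Big(\sum_p\beta_p^2\,\mathbb E\|B_p\Gamma\|^2\Big)^{1/2}.$$

Each $B_p\Gamma$ is a standard Gaussian $k\times r$ matrix. Its norm has mean at most $\sqrt k+\sqrt r$ and variance at most $1$. Thus $\mathbb EF(Y)^2\ge a_k^2\Phi^2$, where

$$a_k=\frac{\mu_r}{\sqrt{(\sqrt k+\sqrt r)^2+1}}=(1-o(1))\sqrt{\frac{2\ln k}k}.$$

Since $F\le\Phi$, polynomially many trials find $F(Y)\ge\alpha_k\Phi$ with probability at least $0.9$, where $\alpha_k=(1-1/k)a_k$. The slack also absorbs the error in solving the relaxation. This proves (i).

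For Corollary 1, the choice $u_i=h_{1i}/|h_{1i}|$ shows that $\Phi=Z$ when $m=1$. Hence $\rho\ge\alpha_k$, and the rounding above has ratio $\alpha_k/\rho$. Theorem 2 with $\varepsilon=\alpha_k^2/32$ has ratio $\rho/32$. The better of the two is at least $\sqrt{\alpha_k/32}$. ∎

### D.2. Hardness

Take a unique game with alphabet $[R]$. The samples are the pairs $(v,\omega)$, where $v$ is a right vertex and $\omega\in[k]^R$. A labeling $Y$ is a family of maps $f_v:[k]^R\to\{e_1,\dots,e_k\}$.

For a left vertex $u$, let $f_u(\omega)$ be the average of $f_v(\omega\circ\psi_e^{-1})$ over the edges $e=(u,v)$. It takes values in the probability simplex. Put $\chi(a)=\sqrt k\,(e_a-\mathbf 1/k)$. For uniform $a$, this vector is centered and has covariance $\Pi$. For any vertex $x$ define

$$M_{x\ell}=\mathbb E_\omega\,\chi(\omega_\ell)f_x(\omega)^\top.$$

Then $M_{u\ell}=\mathbb E_{e=(u,v)}M_{v,\psi_e(\ell)}$. By Bessel's inequality, $\sum_\ell\|M_{x\ell}\|_F^2\le1$.

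There is one view for each left vertex $u$ and each $\xi\in\{\pm1\}^R$. The matrix $\sum_\ell\xi_\ell M_{u\ell}$ is a linear combination of the rows of $Y$, with explicit coefficient vectors in $\mathbb R^k$. It therefore has the form $H^\top Y$. Scale this $H$ by $(2^{-R}\deg(u)/|E|)^{1/2}$, where $E$ is the edge set. Then

$$F(Y)^2=\mathbb E_u\mathbb E_\xi\Big\|\sum_\ell\xi_\ell M_{u\ell}\Big\|_*^2,$$

where $u$ is drawn in proportion to its degree.

*Completeness.* Let a labeling $\ell(\cdot)$ satisfy a fraction $c-\delta$ of the edges, and take $f_v(\omega)=e_{\omega_{\ell(v)}}$. Then $M_{u\ell}=q_{u\ell}\Pi/\sqrt k$, where $q_{u\ell}$ is the fraction of edges at $u$ that would be satisfied by giving $u$ the label $\ell$. Hence

$$F(Y)^2=\frac{(k-1)^2}k\,\mathbb E_u\sum_\ell q_{u\ell}^2\ge\frac{(k-1)^2}k(c-\delta)^2. \tag{20}$$

*Soundness.* Suppose that the game has value at most $\delta$. Fix $Y$ and $\tau>0$. Call $u$ exceptional if $\|M_{u\ell}\|_F\ge\tau$ for some $\ell$, and give it such a label. Give each right vertex $v$ a random label, choosing $\ell$ with probability at least $\|M_{v\ell}\|_F^2$. By Jensen's inequality, a random edge at an exceptional vertex is satisfied with probability at least $\tau^2$. Exceptional vertices therefore have probability at most $\delta/\tau^2$.

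Let $M_u$ be the vertical stack of the $M_{u\ell}$. By the concavity in (19),

$$\mathbb E_\xi\Big\|\sum_\ell\xi_\ell M_{u\ell}\Big\|_*^2\le\|M_u\|_*^2\le k.$$

If $u$ is not exceptional, we bound $\|M_u\|_*$ by the sum of the norms of its columns $x_1,\dots,x_k$. Columns of norm at most $\sqrt\tau$ contribute at most $k\sqrt\tau$. For each other column, let $x_{j\ell}$ be its $\ell$-th block and set

$$X_j(\omega)=\sum_\ell\langle x_{j\ell},\chi(\omega_\ell)\rangle/|x_j|.$$

Then $|x_j|=\mathbb E[(f_u)_jX_j]$, so these columns contribute at most $\mathbb E\max(0,\max_jX_j)$.

Each $X_j$ is a sum of independent centered terms. Their variances sum to at most $1$, and each term is bounded by $\sqrt{k\tau}$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ gives

$$\mathbb Ee^{sX_j}\le\exp\big(\tfrac12s^2e^{s\sqrt{k\tau}}\big)\qquad(s>0).$$

Take $s=\sqrt{2\ln(k+1)}$. Bounding the exponential of a maximum by the sum of the exponentials, we obtain

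$$\|M_u\|_*\le\tfrac s2\big(1+e^{s\sqrt{k\tau}}\big)+k\sqrt\tau.$$

The right side tends to $s$ as $\tau\to0$. Choosing first $\tau$ and then $\delta$ small makes $\mathrm{OPT}$ at most any prescribed number greater than $s$. Comparison with (20) gives the ratio in (ii).

For fixed $k$ and $\delta$, the construction has polynomial size. Divide all views by a common polynomial upper bound on their norms, and apply C.1 with a sufficiently large polynomial $K$. This makes the columns orthonormal and, by (18), changes the gap by an arbitrarily small amount. ∎
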